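\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,url}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\maxs}{\textsc{max capr}}
\newcommand{\maxw}{\textsc{max welfare capr}}
\newcommand{\maxp}{\textsc{max pom capr}}
\begin{document}
\title{\bf Allocating courses with common prerequisites\\ to uncapacitated students:\\ the approximation threshold is width plus one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the assignment of applicants to courses with limited numbers of places, where a course can be taken only together with its prerequisites, and the prerequisites are the same for everybody. The aim is to maximise the number of places filled or, more generally, the sum of nonnegative additive utilities. Let the \emph{width} $w$ be the largest number of pairwise incomparable courses in a set formed by one course and all its direct and indirect prerequisites. Thus $w=1$ when the prerequisites form a forest.

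Suppose first that the applicants are \emph{uncapacitated}, that is, each may take any number of her acceptable courses. We show that every fractional matching can be turned into a lottery over matchings that retains a fraction $1/(w+1)$ of each assignment probability, however long the chains of prerequisites are. This gives deterministic polynomial-time approximation ratios of $w+1$ for size and $w+1+\varepsilon$ for welfare. For every $w\ge1$ we prove that the fraction is best possible, and that approximating either objective within $w+1-\varepsilon$ is NP-hard. For forests, if fees can be charged, the ratio 2 is attained by a mechanism that is strategy-proof in expectation.

For applicants with arbitrary capacities we retain a fraction greater than $1/(w+2)$. This gives a ratio below $w+2$ when their capacities are bounded by a constant, and $e+\varepsilon$ for forests. By contrast, a largest Pareto optimal matching under lexicographic preferences is NP-hard to approximate within $n^{1-\varepsilon}$, for $n$ applicants, even if no course has more than one prerequisite in total.
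\end{abstract}

\section{Introduction}\label{s_intro}
Many procedures for allocating indivisible goods work in two steps. They first divide the goods fractionally, so as to meet some standard of efficiency or fairness, and then convert the fractions into a lottery over actual allocations. When only quotas have to be respected the second step costs nothing, by the Birkhoff--von Neumann theorem and its generalisation due to Budish et al.\ \cite{BCKM13}. When agents need goods in combination, something has to be given up. The course allocation mechanisms of Budish \cite{Bud11} and Nguyen et al.\ \cite{NPV16}, for example, allow capacities to be exceeded by amounts that depend on the size of a bundle.

In a university the most familiar reason for needing courses in combination is that one is a prerequisite for another. Cechl\'arov\'a, Klaus and Manlove \cite{CKM16} began the algorithmic study of matchings under such constraints. For lexicographic preferences they found a sequential mechanism that outputs a Pareto optimal matching (POM). Their results on the quality of a matching were negative. Maximising the number of filled places is NP-hard, with or without Pareto optimality, even if the prerequisites are common to all applicants, and their mechanism can miss the size of a largest POM by an unbounded factor. They suggested that a bound on the number of prerequisites of a course might make approximation easier.

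In this paper we ask how much efficiency prerequisites cost when capacities may not be exceeded, and which feature of a curriculum is responsible for the cost.

\subsubsection*{Prerequisites and complementarities}
The closest algorithmic results concern combinatorial auctions in which each good has a single copy and each complementarity involves at most $r$ goods. Abraham et al.\ \cite{ABDR12} gave an $r$-approximation for sums of such complementarities, by repeatedly offering a random bundle to a random bidder in the manner of Kleinberg and Tardos \cite{KT02}. Feige et al.\ \cite{FFIILS15} gave an $(r+1)$-approximation for a wider class of valuations, using demand queries and serving the bidders in random order. These ratios have the right order of growth, by the hardness of set packing \cite{LST25}. Our two rounding procedures are the natural analogues of theirs.

Those results cover courses that have one place each. The difficulty for us comes from capacities that shrink along a chain of prerequisites, since an applicant may then be turned away at any one of arbitrarily many stages. One large course followed by many single-place courses already expresses the maximum coverage problem, whose approximation threshold is $e/(e-1)$ \cite{Fei98}. With more stages the losses accumulate, and we need to know their limit.

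The constraints along one chain are nested. Guarantees that do not depend on the depth of nesting are known for contention resolution in laminar matroids \cite{CVZ14,GHKL24,Lam26}, and Adamczyk and W\l odarczyk \cite{AW18} obtained the constant $1/(k+1)$ for the intersection of $k$ matroids. In those settings a request is accepted or rejected as a whole. Here a bundle may meet arbitrarily many chains, and it has to be granted in part, consistently across chains that overlap. We know of no earlier approximation guarantee for course allocation with prerequisites and general course capacities.

\subsubsection*{Our contribution}
We assume that the prerequisites are common to all applicants. The relevant parameter turns out to be the \emph{width} $w$: the least number such that each course, together with all its prerequisites, can be covered by $w$ chains. The lengths of the chains and the number of courses that depend on a given course play no role.

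Our main result concerns \emph{uncapacitated} applicants, who may take any number of their acceptable courses. For every $w\geq 1$, and assuming P${}\neq{}$NP, the approximation threshold of maximum size and of maximum additive welfare is exactly $w+1$ (Theorems \ref{t_alg} and \ref{t_hard}). The worst-case loss in passing from a fractional matching to a lottery is also exactly $w+1$ (Theorems \ref{t_lottery} and \ref{t_gap}). In particular the answer for forests is 2.

The constant arises as follows. Let requests for bundles arrive at random during one unit of time. By the classical ballot theorem, all the courses of a chain still have room at time $t$ with probability at least $1-t$. These events are positively correlated for different chains, and $\int_0^1(1-t)^w\,dt=1/(w+1)$. For the converse we build a curriculum in which capacities fall by one at each stage and no admission rule can improve on first-come first-served. We then insert it into a reduction of the type used by Feige \cite{Fei98}. For forests and uncapacitated applicants we also show that the ratio 2 is compatible with strategy-proofness in expectation, provided that fees may be charged (Theorem \ref{t_sp}).

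For applicants with arbitrary capacities we determine the loss in passing to a lottery only up to an additive term less than 1: it is at least $w+1$ and less than $w+2$. For fixed $w$ the factor tends to 1 as the courses become large (Theorem \ref{t_cap}). This yields approximation algorithms for forests and for bounded applicant capacities. Finally, we show that there is no comparable guarantee for the size of a POM, for applicant-specific prerequisites or for alternative prerequisites. The first of these results shows that bounding the number of prerequisites, as suggested in \cite{CKM16}, is not enough on its own.

Section \ref{s_def} contains the definitions. Sections \ref{s_uncap} and \ref{s_cap} treat uncapacitated and capacitated applicants respectively, Section \ref{s_var} treats the three inapproximable variants, and Section \ref{s_open} lists some open problems.

\section{Definitions and notation}\label{s_def}
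\subsection{Course allocation with common prerequisites}
We use the model \textsc{capr} of \cite{CKM16}. There is a set $A$ of $n$ \emph{applicants} and a set $C$ of $m$ \emph{courses}. Each applicant $a$ and each course $c$ has a positive integer \emph{capacity}, written $q(a)$ and $q(c)$. A strict partial order $\to$ on $C$ specifies the prerequisites: $c\to d$ means that whoever takes $c$ must also take $d$. Except in Theorem \ref{t_alt}, this order is the same for all applicants. We write
\[
\dn c=\{c\}\cup\{d\in C: c\to d\}.
\]
A set $B\subseteq C$ is a \emph{down-set} if $\dn c\subseteq B$ for all $c\in B$. Each applicant $a$ has a down-set $P(a)$ of \emph{acceptable} courses.

\begin{defn}
A bundle $B$ is \emph{feasible} for $a$ if it is a down-set, $B\subseteq P(a)$ and $|B|\le q(a)$. A \emph{matching} $M$ gives each applicant $a$ a feasible bundle $M(a)$, in such a way that each course $c$ is held by at most $q(c)$ applicants. An instance is \emph{uncapacitated} if $q(a)\ge|P(a)|$ for every applicant $a$.
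\end{defn}

Course capacities remain arbitrary in an uncapacitated instance. A course is \emph{undersubscribed} if it has fewer holders than its capacity.

Under \emph{additive} preferences, $a$ has a rational utility $u_a(c)\ge0$ for each course and values a bundle by the sum of its utilities. Under \emph{lexicographic} preferences she ranks $P(a)$ strictly, and of two bundles she prefers the one containing the best course on which they differ. A matching is a \emph{POM} if it is not \emph{dominated}, that is, if no matching is better for some applicant and worse for none.

The \emph{size} of $M$ is $|M|=\sum_a|M(a)|$, and its \emph{welfare} is $u(M)=\sum_a\sum_{c\in M(a)}u_a(c)$. The problems of maximising these quantities are \maxs\ and \maxw. The former is the case of the latter in which all utilities equal 1. The problem of finding a POM of maximum size is \maxp. An algorithm has \emph{ratio} $\alpha$ if it always achieves at least $1/\alpha$ times the optimum.

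\subsection{Width}
\begin{defn}
The \emph{width} $w(c)$ of a course $c$ is the largest number of pairwise incomparable courses in $\dn c$. The \emph{width of an instance} is $w=\max_c w(c)$.
\end{defn}
By Dilworth's theorem \cite{Dil50}, $\dn c$ can be partitioned into $w(c)$ chains, and such a partition can be found by bipartite matching. We fix one for every $c$. The order as a whole may have antichains much larger than $w$. In particular, $w=1$ if and only if every course has at most one immediate prerequisite, in which case we speak of a \emph{forest}.

\subsection{Fractional matchings and lotteries}
A \emph{request} is a pair $(a,B)$ such that $B$ is feasible for $a$. The bundle may be empty. A \emph{fractional matching} $y$ gives each request a weight $y_{a,B}\ge0$ such that
\[
\sum_B y_{a,B}=1\quad(a\in A),\qquad \sum_a x_{a,c}\le q(c)\quad(c\in C),\qquad\text{where } x_{a,c}=\sum_{B\ni c}y_{a,B}.
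\]
Its size is $\sum_{a,c}x_{a,c}$ and its welfare is $u(y)=\sum_{a,c}u_a(c)x_{a,c}$. Every \emph{lottery}, or probability distribution over matchings, induces a fractional matching. The converse fails even for forests.

\begin{example}
There are four uncapacitated applicants and a course $c_0$ of capacity 2 that all of them accept. For each of the six pairs of applicants there is a course of capacity 1, acceptable to that pair only, with prerequisite $c_0$. Giving each applicant her whole acceptable set with weight $1/2$ fills all the courses fractionally. In any matching, however, some two applicants lack $c_0$, and so the course of that pair is empty. \qed
\end{example}

In an uncapacitated instance, the vectors $x$ that arise from fractional matchings are exactly those that satisfy $\sum_a x_{a,c}\le q(c)$ for all $c$, together with
\begin{equation}\label{e_order}
0\le x_{a,c}\le1,\qquad x_{a,c}=0\ \text{ if } c\notin P(a),\qquad x_{a,c}\le x_{a,d}\ \text{ if } c\to d.
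\end{equation}
Indeed, given such an $x$, let $y_{a,B}$ be the probability that $\{c: x_{a,c}\ge\theta\}=B$, where $\theta$ is uniform on $(0,1]$. This uses at most $m+1$ bundles for each applicant. Hence in the uncapacitated case a fractional matching of maximum welfare can be found by a linear program of polynomial size.

\section{Uncapacitated applicants}\label{s_uncap}
We prove the upper bound $w+1$ in Section \ref{s_upper} and the matching lower bounds in Section \ref{s_lower}. Section \ref{s_sp} deals with incentives.

\subsection{Finding a good matching}\label{s_upper}
\subsubsection{A sequential mechanism with a random policy}
To \emph{serve} a request $(a,B)$ means to assign to $a$ every $c\in B$ such that each course of $\dn c$ is currently undersubscribed or already held by $a$. These courses form a down-set inside $B$. A union of down-sets is a down-set, so in an uncapacitated instance serving any sequence of requests produces a matching. Algorithm \ref{alg} serves a random sequence, whose expected length is $n$.

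\begin{algorithm}[ht]
\small
\caption{{\sf RSM-CAPR}}\label{alg}
\begin{algorithmic}[1]
\Require an uncapacitated instance and a fractional matching $y$
\Ensure a random matching $M$
\For{{\bf each} request $(a,B)$ with $y_{a,B}>0$, independently}
 \State let copies of $(a,B)$ arrive on $[0,1]$ as a Poisson process of rate $y_{a,B}$;
\EndFor
\State starting from $M=\emptyset$, serve the requests in order of arrival;
\State \Return $M$;
\end{algorithmic}
\end{algorithm}

The analysis uses two classical facts. The first is Harris's inequality \cite{Har60}: if $f_1,\dots,f_k$ are bounded nonnegative functions of finitely many independent real random variables, and each is nonincreasing in every variable, then $\E\prod_i f_i\ge\prod_i\E f_i$. The second is a form of the ballot theorem (see \cite{Dan45,Tak67}), whose short proof we include.

\begin{lem}\label{l_ballot}
Let $X_1,\dots,X_r$ be independent and uniform on $(0,K]$, where $K\ge1$ is an integer and $0\le r\le K$. With probability exactly $1-r/K$, the interval $(0,k]$ contains fewer than $k$ of these points for every $k=1,\dots,K$.
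\end{lem}
\begin{proof}
The claim is clear if $K=1$ or $r=K$. Otherwise the condition for $k=K$ holds automatically. Let $r'\le K-1$ be the number of points in $(0,K-1]$. Given $r'$, those points are independent and uniform on that interval. By induction on $K$, the probability is $\E[1-r'/(K-1)]=1-r/K$.
\end{proof}

\begin{lem}\label{l_chain}
Let $J_1\subseteq\dots\subseteq J_h$ be finite sets, let $q_1,\dots,q_h$ be positive integers and let $0<t\le1$. Let $Z_j$ $(j\in J_h)$ be independent Poisson variables whose means $\lambda_j$ satisfy $\sum_{j\in J_i}\lambda_j\le tq_i$ for all $i$. Then
\[
\Pr\Big[\sum_{j\in J_i}Z_j<q_i\ \text{ for all } i\Big]\ge1-t.
\]
\end{lem}
\begin{proof}
Let $K=\max_i q_i$, and take a Poisson process of rate $t$ on $(0,K]$. Starting from 0, lay out consecutive intervals of lengths $\lambda_j/t$, first for $j\in J_1$, then for $j\in J_2\setminus J_1$, and so on. We may take $Z_j$ to be the number of points in the interval of $j$. The intervals of $J_i$ lie within $(0,q_i]$. It is therefore enough that $(0,k]$ contains fewer than $k$ points for every $k=1,\dots,K$. Given the total number $r$ of points, this has probability $\max\{0,1-r/K\}$ by Lemma \ref{l_ballot}. Since $\E r=tK$, the result follows.
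\end{proof}

Fix an applicant $a$ and a course $c$. For a random multiset of requests, define the following events.
\begin{itemize}\itemsep0pt
\item For $1\le i\le w(c)$, $E_i$ is the event that each course $d$ in the $i$th chain of $\dn c$ occurs in fewer than $q(d)$ requests.
\item $E_1'$ is the event that $E_1$ holds and, in addition, no request of $a$ contains $c$.
\end{itemize}
If all the $E_i$ hold for the requests served so far, then every course of $\dn c$ is undersubscribed. The next lemma is valid for arbitrary applicant capacities.

\begin{lem}\label{l_events}
Let $y$ be a fractional matching and $0<t\le1$. Suppose that the multiplicities of the requests are independent, and that the multiplicity of $(a,B)$ is stochastically dominated by a Poisson variable of mean $ty_{a,B}$. Then each of $E_1',E_1,\dots,E_{w(c)}$ has probability at least $1-t$, and
\[
\Pr[E_1'\cap E_2\cap\dots\cap E_{w(c)}]\ge(1-t)^{w(c)}.
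\]
\end{lem}
\begin{proof}
The events are nonincreasing in the multiplicities, so we may assume that these are Poisson with means $ty_{a,B}$. Let $J(d)$ be the set of requests whose bundles contain $d$. Its total mean is $t\sum_b x_{b,d}\le tq(d)$. Since bundles are down-sets, $d\to d'$ implies $J(d)\subseteq J(d')$. Lemma \ref{l_chain} thus applies to each chain and gives $\Pr[E_i]\ge1-t$.

Let $J_0$ be the set of requests of $a$ that contain $c$. It has total mean $tx_{a,c}\le t$, and $J_0\subseteq J(d)$ for every $d\in\dn c$. We may therefore put $J_0$, with bound 1, in front of the sets of the first chain. Lemma \ref{l_chain} now gives $\Pr[E_1']\ge1-t$. The last claim follows from Harris's inequality.
\end{proof}

\begin{thm}\label{t_lottery}
Let $y$ be a fractional matching in an uncapacitated instance. The output $M$ of {\sf RSM-CAPR} satisfies
\[
\Pr[c\in M(a)]\ge\frac{x_{a,c}}{w(c)+1}\qquad\text{for all } a\in A \text{ and } c\in C.
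\]
\end{thm}
\begin{proof}
Assume that $x=x_{a,c}>0$. The first request of $a$ that contains $c$ arrives at time $t\in(0,1]$ with density $xe^{-xt}$, and the requests outside $J_0$ arrive independently of it. Let $p(t)$ be the probability that the requests outside $J_0$ that arrive before $t$ satisfy all the $E_i$. Then $\Pr[c\in M(a)]\ge\int_0^1xe^{-xt}p(t)\,dt$.

Now $e^{-xt}p(t)$ is the probability that the multiset of all requests arriving before $t$ satisfies $E_1'\cap E_2\cap\dots\cap E_{w(c)}$. By Lemma \ref{l_events}, the integral is at least $x\int_0^1(1-t)^{w(c)}dt=x/(w(c)+1)$.
\end{proof}

The mechanism does not consult the utilities, and its guarantee holds for each applicant separately. It can therefore be applied to a fractional matching chosen on grounds of fairness.

\begin{cor}\label{c_pom}
For every fractional matching in an uncapacitated instance with additive preferences, some lottery over POMs gives each applicant $a$ expected utility at least $\frac1{w+1}\sum_c u_a(c)x_{a,c}$.
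\end{cor}
\begin{proof}
Replace each output of {\sf RSM-CAPR} by a POM that equals or dominates it.
\end{proof}

We do not claim that this replacement can be carried out efficiently. Without it, Theorem \ref{t_lottery} gives, for instance, a randomised algorithm of ratio $w+1$ for maximising the smallest expected utility of an applicant, because the fractional version of that problem is a linear program.

\subsubsection{A deterministic algorithm}
We remove the randomness by the method of pessimistic estimators \cite{Rag88}.

\begin{lem}\label{l_derand}
Given an uncapacitated instance, a rational fractional matching $y$ listed by its nonzero weights, and an integer $N\ge1$, we can find a matching of welfare at least $\big(\frac1{w+1}-\frac2N\big)u(y)$ deterministically, in time polynomial in $N$ and the input length.
\end{lem}
\begin{proof}
Create $N$ rounds, each with one \emph{slot} for every request of positive weight. Order the slots by round, and arbitrarily within a round. A slot $s$ belonging to $(a,B)$ is \emph{active} with probability $y_{a,B}/(N+1)$, independently of the other slots. Let $Z_s$ be the indicator of this event. We serve the requests of the active slots in order.

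For such a slot $s$ and a course $c\in B$, let $\mathcal E(s,c)$ consist of the events $E_1',E_2,\dots,E_{w(c)}$ for $a$ and $c$, applied to the active slots before $s$. When the variables $Z_s$ of an initial segment of slots have been fixed, put
\[
\Phi=\sum_{s}\ \sum_{c\in B}u_a(c)\,\E[Z_s]\prod_{E\in\mathcal E(s,c)}\Pr[E].
\]
Here $(a,B)$ is the request of $s$, and all expectations and probabilities are conditional on the fixed values.

Since $y_{a,B}/(N+1)\le1-e^{-y_{a,B}/N}$, each $Z_s$ is stochastically dominated by a Poisson variable of mean $y_{a,B}/N$. For a slot in round $r$ we can thus use Lemma \ref{l_events} with $t=r/N$. Initially, therefore,
\begin{equation}\label{e_phi}
\Phi\ \ge\ \frac{u(y)}{N+1}\sum_{r=1}^N\Big(1-\frac rN\Big)^w\ \ge\ \frac{u(y)}{N+1}\Big(\frac N{w+1}-1\Big)\ \ge\ \Big(\frac1{w+1}-\frac2N\Big)u(y).
\end{equation}

Suppose that the next variable $Z_{s'}$ is fixed at random according to its distribution. Terms with $s$ before $s'$ do not change, and terms with $s=s'$ keep their expectation. In a term with $s$ after $s'$, each factor $\Pr[E]$ becomes a nonincreasing function of $Z_{s'}$ whose expectation is its old value. By Harris's inequality the term does not decrease in expectation. Hence one of the two values of $Z_{s'}$ does not decrease $\Phi$, and we choose that value.

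At the end every nonzero term equals $u_a(c)$ for a course $c$ assigned to $a$. Because of $E_1'$, no pair $(a,c)$ is counted twice. So the welfare is at least $\Phi$.

It remains to compute $\Phi$. Each event $E$ bounds the numbers of active slots in a nested sequence of sets. Scan the slots from the innermost set outwards, maintaining the distribution of the number of active slots seen. On completing a set, discard the mass that violates its bound. The remaining mass is $\Pr[E]$, and the computation takes polynomial time in exact rational arithmetic.
\end{proof}

\begin{thm}\label{t_alg}
On uncapacitated instances of width $w$, \maxs\ has a deterministic polynomial-time algorithm of ratio $w+1$. For every $\varepsilon>0$, \maxw\ has one of ratio $w+1+\varepsilon$ on these instances. The running time is polynomial in the input length and $1/\varepsilon$, even if $w$ is not fixed.
\end{thm}
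\begin{proof}
Apply Lemma \ref{l_derand} to an optimal fractional matching. For welfare, take $N=\lceil2(w+1)(w+1+\varepsilon)/\varepsilon\rceil$. For size we have $\mathrm{OPT}\le u(y)\le nm$, so $N=2(w+1)nm+1$ gives $(w+1)|M|>\mathrm{OPT}-1$. Both sides are integers, and hence $(w+1)|M|\ge\mathrm{OPT}$.
\end{proof}

\subsection{Lower bounds}\label{s_lower}
\subsubsection{A curriculum with shrinking capacities}
Fix $w\ge1$, an integer $K\ge2$ and a nonempty finite set $\Gamma$, and write $[K]=\{1,\dots,K\}$. We construct a set of courses, which we call a \emph{gadget}. Every applicant who takes part in it has a \emph{type} $(\gamma,p)\in\Gamma\times[K]$, which determines the courses of the gadget that she accepts. Several applicants may have the same type.

A \emph{ranking} is a family $\rho=(\rho_\gamma)_{\gamma\in\Gamma}$ of permutations of $[K]$. There are $R=(K!)^{|\Gamma|}$ rankings. For $k\in[K]$ let
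\[
T_k(\rho)=\{(\gamma,p):\rho_\gamma(p)\le k\}.
\]
Form a tree whose courses of \emph{level} $k$ are the distinct sequences $(T_K(\rho),T_{K-1}(\rho),\dots,T_k(\rho))$. Such a course has capacity $k$ and is acceptable to the types in $T_k(\rho)$. If $k<K$, its immediate prerequisite is the sequence obtained by deleting its last entry. There is one course of level $K$, the \emph{root}. The courses of level 1, the \emph{leaves}, correspond to the rankings, and each type accepts $R/K$ of them.

The gadget contains $w$ disjoint copies of this tree. In addition, for every choice of one leaf from each copy, it contains $L=K+wK^2R$ \emph{final} courses of capacity 1. These have the chosen leaves as their immediate prerequisites, and are acceptable to the types that accept all of those leaves.

The gadget has width $w$, and the courses acceptable to a type form a down-set. Each type accepts exactly
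\[
F=L(R/K)^w\ge L
\]
final courses. The trees have at most $wK^2R$ places altogether. Anyone who holds a final course also holds the root of the first tree, so no matching fills more than $KF$ final courses.

\begin{lem}\label{l_gadget}
\begin{itemize}\itemsep0pt
\item[$(i)$] For any $\gamma$, a group of $K$ applicants of types $(\gamma,1),\dots,(\gamma,K)$ can simultaneously receive all their acceptable courses in the gadget, and thus fill $KF$ final courses.
\item[$(ii)$] Consider a matching, and let $\Theta$ be the set of types of the applicants who hold courses in the gadget. If distinct types in $\Theta$ have distinct first coordinates, then at most $KF\big(\frac1{w+1}+\frac1K\big)$ final courses are filled.
\end{itemize}
\end{lem}
\begin{proof}
For (i), a course of level $k$ is acceptable to exactly $k$ members of the group, and a final course to at most one.

For (ii), let $S(v)$ be the set of types of the holders of course $v$. For $\theta\in\Theta$, let $s_j(\theta)$ be the number of leaves $v$ of the $j$th tree with $\theta\in S(v)$, divided by $R/K$. Applicants of type $\theta$ hold at most $F\prod_j s_j(\theta)$ final courses. By the inequality of arithmetic and geometric means, the number of filled final courses is at most
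\begin{equation}\label{e_amgm}
\frac Fw\sum_{j=1}^w\ \sum_{\theta\in\Theta}s_j(\theta)^w.
\end{equation}

Fix one tree and drop the index $j$. We claim that every set $\Theta'\subseteq\Theta$ of $r\le K$ types satisfies
\begin{equation}\label{e_major}
\sum_{\theta\in\Theta'}s(\theta)\le\sum_{i=1}^r b_i,\qquad\text{where } b_i=1-\frac{i-1}K.
\end{equation}
To prove this, define
\[
h_k(z)=\frac zk-\frac{z(z-1)}{2k^2}.
\]
Since $h_k(z+1)-h_k(z)=\frac1k(1-\frac zk)$, the function $h_k$ is nondecreasing on $\{0,1,\dots,k+1\}$, and the right-hand side of (\ref{e_major}) equals $Kh_K(r)$.

Choose a ranking $\rho$ uniformly at random, and let $v_K,\dots,v_1$ be its path from the root to a leaf. Put $Y_k=|S(v_k)\cap\Theta'|$, so that $Y_k\le k$. Condition on $v_k$, where $k\ge2$. The set $T_{k-1}(\rho)$ is obtained from $T_k(\rho)$ by deleting, independently for each $\gamma$, a uniformly chosen one of the $k$ types with first coordinate $\gamma$. The types in $\Theta'$ have distinct first coordinates. Hence $Y'=|S(v_k)\cap\Theta'\cap T_{k-1}(\rho)|$ is binomial with parameters $Y_k$ and $(k-1)/k$, and its first two factorial moments give
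\[
\E[h_{k-1}(Y')\mid v_k]=h_k(Y_k).
\]
A holder of $v_{k-1}$ must accept that course and must hold $v_k$, so $Y_{k-1}\le Y'\le k$. By monotonicity, $\E h_{k-1}(Y_{k-1})\le\E h_k(Y_k)$. As $Y_1\in\{0,1\}$ and $Y_K\le r$, we obtain
\[
\frac1K\sum_{\theta\in\Theta'}s(\theta)=\E Y_1=\E h_1(Y_1)\le h_K(Y_K)\le h_K(r),
\]
which proves (\ref{e_major}).

At most $K$ types have $s(\theta)>0$, because the root has capacity $K$. List their values as $z_1\ge\dots\ge z_K$, adding zeros if necessary. By convexity, $z_i^w-b_i^w\le wz_i^{w-1}(z_i-b_i)$. The multipliers $wz_i^{w-1}$ are nonnegative and nonincreasing, and all partial sums of the differences $z_i-b_i$ are nonpositive by (\ref{e_major}). Summation by parts gives
\[
\sum_{i=1}^K z_i^w\le\sum_{i=1}^K b_i^w=\sum_{i=1}^K\Big(\frac iK\Big)^w\le\frac K{w+1}+1.
\]
Substituting this into (\ref{e_amgm}) completes the proof.
\end{proof}

\begin{thm}\label{t_gap}
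For every $w\ge1$ and $\varepsilon>0$ there is an uncapacitated instance of width $w$ with a fractional matching whose size is more than $w+1-\varepsilon$ times that of every matching. Hence the constant in Theorem \ref{t_lottery} cannot be improved by any lottery.
\end{thm}
\begin{proof}
Take one gadget with $|\Gamma|=g\ge K$, and one applicant of type $(\gamma,1)$ for each $\gamma\in\Gamma$. By Lemma \ref{l_gadget}(ii), and since $wK^2R\le F$, every matching has size at most $KF(\frac1{w+1}+\frac2K)$.

Call a ranking $\rho$ \emph{balanced} if, for every $k\in[K]$, at most $(1+\frac1K)\frac{kg}K$ elements $\gamma$ satisfy $\rho_\gamma(1)\le k$. Let $D$ consist of the tree courses on the paths of balanced rankings, together with the final courses whose $w$ leaves are all balanced. This is a down-set. Give each applicant $a$ the bundle $P(a)\cap D$ with weight $K^2/((K+1)g)$, and the empty bundle with the remaining weight. A course of level $k$ then carries weight at most $k$, and a final course carries weight at most 1. So this is a fractional matching.

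In a uniformly random ranking the values $\rho_\gamma(1)$ are independent and uniform on $[K]$. By the law of large numbers, the ranking is balanced with probability tending to 1 as $g\to\infty$, even when one specified value $\rho_\gamma(1)$ is conditioned to equal 1. Each bundle $P(a)\cap D$ therefore contains $(1-o(1))F$ final courses, and the fractional size is at least $(1-o(1))KF\frac K{K+1}$. It suffices to choose first $K$ and then $g$ large enough.
\end{proof}

\subsubsection{Hardness of approximation}
We reduce from the following problem, in which $\Omega$ and $\Gamma$ are finite sets of labels and $\delta>0$.

\medskip
\begin{minipage}{0.92\textwidth}
\emph{Name:} \textsc{gap label cover}\\
\emph{Instance:} a bipartite graph with sides $U$ and $V$, in which vertices on the same side have the same positive degree, and a map $\pi_e:\Omega\to\Gamma$ for each edge $e$. A \emph{labelling} $\ell$ maps $U$ to $\Omega$ and $V$ to $\Gamma$. It \emph{satisfies} $e=uv$ if $\pi_e(\ell(u))=\ell(v)$.\\
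\emph{Question:} does some labelling satisfy all edges, or does every labelling satisfy at most a fraction $\delta$ of them?
\end{minipage}
\medskip

For every $\delta>0$ there are $\Omega$ and $\Gamma$ for which it is NP-hard to distinguish these two cases, even when the degrees are bounded by a constant depending on $\delta$. This follows from the PCP theorem \cite{ALMSS98} and parallel repetition \cite{Raz98}, applied to the regular instances of \cite{Fei98}.

\begin{thm}\label{t_hard}
For every $w\ge1$ and $0<\varepsilon<1$, it is NP-hard to approximate \maxs, and hence \maxw, within $w+1-\varepsilon$ on uncapacitated instances of width $w$. This holds even if all $|P(a)|$ are bounded by a constant depending only on $w$ and $\varepsilon$.
\end{thm}
\begin{proof}
Choose $K\ge2$ such that $\frac1{w+1}+\frac4K<\frac1{w+1-\varepsilon}$, and take an instance of \textsc{gap label cover} with $\delta=K^{-7}$. A \emph{test} consists of a vertex $v\in V$ and a sequence $e_1,\dots,e_K$ of edges at $v$, with repetitions allowed. We write $u_p$ for the other end of $e_p$. Let $H$ be the number of tests, and note that $H\ge|U|$.

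The applicants are the triples $(p,u,\sigma)\in[K]\times U\times\Omega$. There is a course $c_0$ of capacity $K|U|$ that everybody accepts. For every test there is a separate gadget, whose $w$ roots have $c_0$ as a prerequisite. Applicant $(p,u,\sigma)$ takes part in this gadget if and only if $u=u_p$, and her type there is $(\pi_{e_p}(\sigma),p)$. She accepts no course in the other gadgets. We set $q(a)=|P(a)|$ for all $a$. The instance has width $w$. Each gadget has constant size and each applicant takes part in a bounded number of them, so the construction is polynomial and the sets $P(a)$ have bounded size.

Suppose that a labelling $\ell$ satisfies all edges. Give each of the $K|U|$ applicants $(p,u,\ell(u))$ all her acceptable courses. In the gadget of a test at $v$, those who take part have types $(\ell(v),1),\dots,(\ell(v),K)$. By Lemma \ref{l_gadget}(i) we obtain a matching of size at least $HKF$.

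Now suppose that no labelling satisfies more than a fraction $K^{-7}$ of the edges, and let $M$ be any matching. Let $\Lambda_p(u)$ be the set of labels $\sigma$ such that $(p,u,\sigma)$ holds $c_0$. Then $\sum_{p,u}|\Lambda_p(u)|\le K|U|$. In a uniformly random test each $u_p$ is uniform on $U$, so $\E\sum_p|\Lambda_p(u_p)|\le K$. Call a test \emph{heavy} if this sum exceeds $K^2$. By Markov's inequality, at most a fraction $1/K$ of the tests are heavy.

Say that a test \emph{clashes} if it is not heavy and $\pi_{e_p}(\Lambda_p(u_p))$ meets $\pi_{e_{p'}}(\Lambda_{p'}(u_{p'}))$ for some $p\ne p'$. We claim that at most a fraction $1/K$ of the tests clash. Otherwise some fixed pair $p\ne p'$ witnesses a clash in more than a fraction $K^{-3}$ of the tests. Define a random labelling, making all choices independently and using an arbitrary label whenever a list is empty:
\begin{itemize}\itemsep0pt
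\item each $u\in U$ takes a uniform label from $\Lambda_p(u)$;
\item each $v\in V$ chooses a uniform incident edge $e'=u'v$ and a uniform $\sigma'\in\Lambda_{p'}(u')$, and takes the label $\pi_{e'}(\sigma')$.
\end{itemize}
A uniform edge $e=uv$, together with the edge $e'$ chosen by $v$, is distributed as the pair $(e_p,e_{p'})$ of a uniform test. So with probability greater than $K^{-3}$, the lists $\Lambda_p(u)$ and $\Lambda_{p'}(u')$ both have size at most $K^2$ and contain labels with equal images. In that case $e$ is satisfied with probability at least $K^{-4}$. Some labelling therefore satisfies more than a fraction $K^{-7}$ of the edges. This contradiction proves the claim.

Every holder of a gadget course holds $c_0$. Hence Lemma \ref{l_gadget}(ii) applies to every test that is neither heavy nor clashing. Each of the other tests, of which there are at most $2H/K$, contributes at most $KF$ final courses. The courses that are not final have at most $K|U|+HwK^2R\le HF$ places in total. Thus
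\[
|M|\le HKF\Big(\frac1{w+1}+\frac4K\Big)<\frac{HKF}{w+1-\varepsilon},
\]
and an algorithm of ratio $w+1-\varepsilon$ would distinguish the two cases.
\end{proof}

\subsection{A strategy-proof mechanism for forests}\label{s_sp}
Suppose that the utilities are private, the rest of the instance is public, and fees may be charged. A mechanism is \emph{strategy-proof in expectation} if, whatever the others report, an applicant maximises her expected utility minus her fee by reporting truthfully. We follow the convex rounding approach of Dughmi et al.\ \cite{DRY11}. To do so we modify our lottery so that the probability of assigning $c$ to $a$ is a fixed concave function of $x_{a,c}$ alone.

\begin{thm}\label{t_sp}
For uncapacitated instances of width 1 with additive preferences, there is a randomised polynomial-time mechanism with fees that is strategy-proof in expectation and whose expected welfare is at least half of the optimum.
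\end{thm}
\begin{proof}
Replace each $q(c)$ by $\min\{n,\min_{d\in\dn c}q(d)\}$. This does not change the set of matchings, and now $q(c)\le q(d)\le n$ whenever $c\to d$.

\emph{The lottery.} Given a fractional matching, put $\lambda(c)=\sum_a x_{a,c}$ and run $n$ independent rounds. In each round draw a uniform applicant $a$, and then a bundle $B$ with probability $y_{a,B}$. Enlarge $B$ to a down-set $B^+$ by considering the courses in turn, prerequisites first. If $c\notin B$ and its immediate prerequisite $d$ is in $B^+$, add $c$ with probability
\[
\frac{q(c)-\lambda(c)}{q(d)-\lambda(c)}.
\]
For a course $c\notin B$ with no prerequisite use $n$ in place of $q(d)$, and read $0/0$ as 0. By induction, $\Pr[c\in B^+]=q(c)/n$ for all $c$. Assign to $a$ those $c\in B$ for which every $d\in\dn c$ occurred in fewer than $q(d)$ of the enlarged sets of earlier rounds. The result is a matching.

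\emph{The assignment probabilities.} Fix $c$, and let $X_1,\dots,X_n$ be independent and uniform on $(0,n]$. Call an index $r$ \emph{good} if $X_r\le q(c)$ and, for every $d\in\dn c$, fewer than $q(d)$ of $X_1,\dots,X_{r-1}$ lie in $(0,q(d)]$. For $z\in[0,1]$, let $\varphi_c(z)$ be the probability that $X_r\le z$ for some good $r$. This function depends on public data only.

In one round of the lottery, the event that $a$ is drawn with a bundle containing $c$ and the events $d\in B^+$ $(d\in\dn c)$ are nested, because $\dn c$ is a chain. Their probabilities are $x_{a,c}/n$ and $q(d)/n$. They therefore have the same joint distribution as the events $X_r\le x_{a,c}$ and $X_r\le q(d)$. It follows that $a$ receives $c$ with probability exactly $\varphi_c(x_{a,c})$.

We need three properties of $\varphi_c$. First, the indicators of the events $X_r\le q(d)$ determine the good indices, and given these indicators the good $X_r$ are independent and uniform on $(0,q(c)]$. If $G$ is their number, then $\varphi_c(z)=1-\E(1-z/q(c))^G$, which is concave.

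Secondly, consider the event that $X_r\le z$ and that, for every $k\in[n]$, fewer than $k$ of $X_1,\dots,X_{r-1}$ lie in $(0,k]$. On this event $r$ is good. Since $z\le1$, these events are disjoint for different $r$. Lemma \ref{l_ballot} gives
\begin{equation}\label{e_sp}
\varphi_c(z)\ge\sum_{r=1}^n\frac zn\Big(1-\frac{r-1}n\Big)=\frac{n+1}{2n}\,z.
\end{equation}

Thirdly, $\varphi_c(z)$ is the probability that the first index $r$ with $X_r\le z$ exists and is good. For each $r$ this imposes bounds on the numbers of earlier points in nested intervals. Each of these numbers is binomial given the number in the next larger interval. So dynamic programming computes $\varphi_c(z)$ exactly in polynomial time for rational $z$.

\emph{The mechanism.} Let $N=n(n+1)$, and let $\psi_c$ interpolate $\varphi_c$ linearly between the multiples of $1/N$. It is concave and also satisfies the bound (\ref{e_sp}). Using the reported utilities, put $W_a(x)=\sum_c u_a(c)\psi_c(x_{a,c})$. Find by linear programming a vector $x^*$ that maximises $\sum_a W_a(x)$ over the polytope $Q$ defined by (\ref{e_order}) and
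\[
\sum_a x_{a,c}\le q(c)-\frac1{n+1}\qquad(c\in C).
\]
Draw a single $\xi$ uniformly from $[0,1)$, and round every entry to $\lfloor Nx^*_{a,c}+\xi\rfloor/N$. This preserves (\ref{e_order}) and raises the total weight on a course by at most $n/N=1/(n+1)$, so it yields a fractional matching. Run the lottery on it. Each entry is rounded to a neighbouring multiple of $1/N$ without changing its mean. Hence $a$ receives $c$ with probability exactly $\psi_c(x^*_{a,c})$.

Charge $a$ the Vickrey--Clarke--Groves fee $\max_{x\in Q}\sum_{b\ne a}W_b(x)-\sum_{b\ne a}W_b(x^*)$. Up to a term that she cannot influence, her expected utility minus her fee is $\sum_b W_b(x^*)$, evaluated with her true utilities and the reports of the others. A truthful report maximises this quantity over $Q$. Finally, $Q$ contains $n/(n+1)$ times the incidence vector of an optimal matching. By (\ref{e_sp}) the expected welfare is at least half of the optimum.
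\end{proof}

\section{Capacitated applicants}\label{s_cap}
When applicants have binding capacities, a union of feasible bundles need not be feasible, so each applicant may be served only once. Given a fractional matching $y$, let each applicant $a$ independently draw one bundle $B_a$ according to the weights $y_{a,B}$, and serve the requests $(a,B_a)$ in uniformly random order. We call this procedure {\sf RSD-CAPR}. Each applicant receives a down-set inside her drawn bundle, so the output is a matching. Define
\[
\beta_w=\int_0^1e^{-t}(1-t)^w\,dt.
\]
Then $\beta_1=1/e$, and $\beta_w>1/(w+2)$ because $e^{-t}>1-t$ for $t>0$.

\begin{thm}\label{t_cap}
Let $y$ be a fractional matching in an instance with arbitrary applicant capacities, and let $\bar q(c)=\min_{d\in\dn c}q(d)$. For all $a$ and $c$, the output $M$ of {\sf RSD-CAPR} satisfies
\[
\Pr[c\in M(a)]\ \ge\ x_{a,c}\cdot\max\left\{\beta_{w(c)},\ 1-3\sqrt{\frac{\ln(2w(c)\bar q(c))}{\bar q(c)}}\right\}.
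\]
\end{thm}
\begin{proof}
Write $w=w(c)$ and $\bar q=\bar q(c)$. Run the Poisson processes of Algorithm \ref{alg} on $[0,\infty)$ and serve only the first request of each applicant. These first requests arrive at independent exponential times of mean 1, independently of their bundles, so this is an execution of {\sf RSD-CAPR}. Condition on the first request of $a$ containing $c$ and arriving at time $t\le1$. By Lemma \ref{l_events}, with probability at least $(1-t)^w$ the earlier requests, served or not, satisfy all the $E_i$. In that case $a$ receives $c$. Integrating against the density $e^{-t}$ gives the first bound.

For the second, let $\eta=2\sqrt{\ln(2w\bar q)/\bar q}$. We may assume that $\eta<1$. Generate the order by independent uniform times in $[0,1]$, and condition on $a$ drawing a bundle that contains $c$ and a time $t\le1-\eta$. For a course of capacity $k$, the number of earlier requests containing it is a sum of independent indicators, with mean at most $tk$. By the Chernoff bound it reaches $k$ with probability at most $(te^{1-t})^k\le e^{-k\eta^2/2}$. Among the courses of capacity $k$ in one chain we need only examine the most elementary one, since it occurs in every request that contains any of the others. So $a$ fails to receive $c$ with conditional probability at most
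\[
w\sum_{k\ge\bar q}e^{-k\eta^2/2}\ \le\ \frac{3w}{\eta^2}\,e^{-\bar q\eta^2/2}\ \le\ \frac{3w\bar q}{2}\cdot\frac1{(2w\bar q)^2}\ \le\ \frac\eta2.
\]
Her time exceeds $1-\eta$ with probability $\eta$. Given that $c\in B_a$, she thus receives $c$ with probability at least $1-3\eta/2$.
\end{proof}

Corollary \ref{c_pom} therefore holds for arbitrary applicant capacities with $\beta_w$ in place of $1/(w+1)$. By Theorem \ref{t_gap}, the best constant that can replace $\beta_w$ in Theorem \ref{t_cap} is at most $1/(w+1)$.

\begin{cor}\label{c_cap}
For every $\varepsilon>0$, \maxw\ and \maxs\ have deterministic polynomial-time algorithms
\begin{itemize}\itemsep0pt
\item[$(i)$] of ratio $e+\varepsilon$ for forests, with arbitrary applicant capacities;
\item[$(ii)$] of ratio $1/\beta_w+\varepsilon$, which is less than $w+2$ for small $\varepsilon$, for instances of width $w$ whose applicant capacities are bounded by a constant.
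\end{itemize}
\end{cor}
\begin{proof}
We first find an optimal fractional matching. In case (ii) there are polynomially many requests, so this is an explicit linear program. In case (i), separation for the dual program amounts to finding a down-set $B\subseteq P(a)$ with $|B|\le q(a)$ that maximises $\sum_{c\in B}(u_a(c)-p_c)$ for given prices $p_c$. Dynamic programming over the forest, recording the number of courses chosen in each subtree, solves this problem. The ellipsoid method \cite{GLS88} then gives an optimal $y$ with polynomially many nonzero weights.

Now repeat the proof of Lemma \ref{l_derand}, serving only the first active slot of each applicant. Let $\mathcal E(s,c)$ consist of $E_1,\dots,E_{w(c)}$ and the event that $a$ has no active slot before $s$. For a slot in round $r$ the new event is nonincreasing and has probability at least $e^{-r/N}$. The bound (\ref{e_phi}) becomes $u(y)(N\beta_w-1)/(N+1)\ge(\beta_w-2/N)u(y)$, and the rest of the argument is unchanged.
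\end{proof}

For $w\geq2$ and unbounded applicant capacities there is a separate obstacle, which has nothing to do with competition for places. Given a graph with $g$ edges, represent each vertex by a chain of $g+1$ courses of utility 0, and each edge by a course of utility 1 that requires the chains of both its ends. A single applicant of capacity $k(g+1)+g$ then faces the densest $k$-subgraph problem.

\section{Large POMs and other kinds of prerequisites}\label{s_var}
The two results in this section use the fact that, for every $\varepsilon>0$, a maximum independent set in a graph with $n$ vertices is NP-hard to approximate within $n^{1-\varepsilon}$ \cite{Zuc07}. In both reductions there is one applicant $a_v$ for each vertex $v$, and there is a number $L$ with the following two properties. An independent set $S$ gives a solution of size at least $L|S|$, and every solution $M$ gives an independent set $S$ with $|M|\le L(|S|+1)$. Since a single vertex is always independent, an algorithm of ratio $\alpha$ then yields one of ratio $2\alpha$ for independent sets, and the factor 2 is absorbed by changing $\varepsilon$.

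\subsection{Finding large POMs}
\begin{thm}\label{t_pom}
For every $\varepsilon>0$, \maxp\ with lexicographic preferences is NP-hard to approximate within $n^{1-\varepsilon}$, even on uncapacitated instances in which $q(c)=1$ and $|\dn c|\le2$ for every course $c$.
\end{thm}
\begin{proof}
For each vertex $v$, create a course $c_v$ and a set $D_v$ of $L=n$ courses with prerequisite $c_v$. The preference list of $a_v$ is
\[
P(a_v):\quad[\{c_u: u\text{ is adjacent to }v\}],\ \ c_v,\ \ [D_v],
\]
where square brackets denote an arbitrary strict order.

Given an independent set $S$, let the applicants choose their best available bundles one after another, with those of $S$ first. Preferences over bundles are strict, so this serial dictatorship gives a POM. Every $a_v$ with $v\in S$ obtains $c_v$ and $D_v$, and the size is at least $L|S|$.

Conversely, let $M$ be a POM and let $S=\{v: c_v\in M(a_v)\}$. Then $|M|\le L|S|+n$. If $u,v\in S$ were adjacent, then $a_u$ and $a_v$ could give up their courses in $D_u$ and $D_v$ and exchange $c_u$ for $c_v$. Both would be better off and nobody else would be affected. So $S$ is independent.
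\end{proof}

\subsection{Applicant-specific and alternative prerequisites}
Two further models appear in \cite{CKM16}. In one, each applicant has her own prerequisite order. In the other, a course may have a set of \emph{alternative} prerequisites, of which at least one must be taken, and these requirements are acyclic.

\begin{thm}\label{t_alt}
For every $\varepsilon>0$, the maximum size of a matching for uncapacitated applicants is NP-hard to approximate within $n^{1-\varepsilon}$ in each of the following cases:
\begin{itemize}\itemsep0pt
\item[$(i)$] the prerequisites are applicant-specific, and those of each applicant form one chain;
\item[$(ii)$] the prerequisites are common, and each course has at most one set of alternatives, of size at most 2.
\end{itemize}
\end{thm}
\begin{proof}
Order the $g$ edges of the graph and let $L=3g+1$. Create a course $e$ for each edge, a course $(v,e)$ for each end $v$ of $e$, and courses $d_v^1,\dots,d_v^L$ for each vertex $v$, all of capacity 1. If the edges at $v$ are $e_1<\dots<e_k$, then $a_v$ accepts exactly the courses of the chain
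\[
d_v^L\to\dots\to d_v^1\to e_k\to(v,e_k)\to e_{k-1}\to\dots\to e_1\to(v,e_1).
\]
For (i), this chain is her prerequisite order. For (ii), the course $e=uv$ has the alternatives $\{(u,e),(v,e)\}$, and every other course requires its successor in its chain, if it has one. These requirements are acyclic because of the ordering of the edges. They give the same feasible bundles as in (i), since $a_v$ does not accept $(u,e)$.

The applicants of an independent set can all receive their whole chains. Conversely, an applicant who holds $d_v^1$ holds all the edges at $v$. So the set $S$ of such vertices is independent, and $|M|\le L|S|+3g$.
\end{proof}

\section{Open problems and directions for future research}\label{s_open}
\begin{enumerate}
\item {\bf The exact constant for capacitated applicants.} Can $\beta_w$ in Theorem \ref{t_cap} be raised to $1/(w+1)$ by a different lottery? For forests with arbitrary applicant capacities, our results place the approximation threshold between 2 and $e$.
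\item {\bf Exact Pareto optimality.} The matchings of Theorem \ref{t_alg} need not be POMs. For uncapacitated applicants with additive preferences, can one find in polynomial time a POM whose welfare is within a factor $O(w)$ of the optimum?
\item {\bf Strategic issues.} The proof of Theorem \ref{t_sp} relies on $\dn c$ being a chain. We do not know whether a polynomial-time mechanism that is strategy-proof in expectation can achieve a constant ratio for $w=2$. This case includes the graph valuations of \cite{ABDR12}, for which the general mechanism of that paper has ratio $O(\log^2m)$. It would also be useful to know what can be achieved without fees.
\end{enumerate}

\end{document}
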